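# On Inversions and Learning in Stochastic Scheduling: A Short Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit single-machine scheduling of jobs that are grouped in types and have exponential sizes with unknown means. Merlis et al. (2023) bounded the excess cost of explore-then-commit and optimistic algorithms for this problem, with and without preemption. We give short proofs of these bounds. First, we show that the excess cost of any non-idling algorithm equals a weighted count of inversions in its completion order. Then, we bound this count by averaging an inequality that the algorithm itself enforces. For the preemptive optimistic algorithm, the resulting bound no longer involves the largest mean. We also show that the guarantee for the preemptive explore-then-commit algorithm needs a correction to its pseudo-code, which the original analysis uses implicitly.

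## 1. Introduction

A machine must process a batch of jobs while keeping the sum of their completion times small. If sizes are exponential with known means, the best policy runs the jobs by increasing mean. If the means are unknown but shared within each job type, the scheduler can learn them as it works, and one asks how much this learning costs.

Merlis et al. (2023) answered this question for four algorithms. With $n$ jobs per type, each has an excess cost of order $n\sqrt{n\log n}$, against a total cost of order $n^2$. Their central result, Proposition 6.1, says that under preemption the leading term of this excess does not involve the longest type. Its proof needs a decomposition over overlapping jobs, a discretization limit for one algorithm, and a two-regime analysis with tuned parameters for the other.

In this paper, we avoid these steps. Both preemptive algorithms serve a long type only while its number of completions keeps pace, up to a confidence width, with the rate of a shorter type. The expected number of completions is known exactly, so taking expectations bounds the service that the long type receives. No concentration inequality is needed to show that a long type is dropped in time.

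The paper makes four contributions. **(1)** We give an exact cost formula that covers preemptive algorithms. **(2)** We recover both non-preemptive bounds with their stated constants. **(3)** We prove both preemptive bounds in a stronger form. **(4)** We show that the published pseudo-code of ETC-RR readmits types too late for its bound to hold. This last result justifies the definition we use and is not part of the proofs.

## 2. Related Work

**Scheduling problems.** Writing the flow time through pairwise delays is standard (Motwani et al., 1994), and the optimality of shortest-mean-first for exponential sizes is classical (see Cai et al., 2014). Our Lemma 4.1 is a quantitative form of the latter and may well be folklore. Its non-preemptive case is Lemma 5.2 of Merlis et al. (2023).

*Learning in scheduling.* The model, the algorithms and the target bounds are those of Merlis et al. (2023), whose proofs are the only earlier ones we know. For explore-then-commit, we keep their idea of charging each job to the shortest unfinished type. Learning service rates in queues with arrivals is a different problem, studied for instance by Krishnasamy et al. (2018) and Choi et al. (2026).

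**Sequential analysis and bandits.** Deducing an expected sample size from a stopping boundary goes back to Wald (1944). The preemptive index is that of KL-UCB (Garivier & Cappé, 2011). Like Merlis et al., we use the local Pinsker inequality of Garivier et al. (2019). Integrating the tail of the worst underestimate of an index comes from the analysis of MOSS (Audibert & Bubeck, 2009; Lattimore & Szepesvári, 2020, Chapter 9).

## 3. Setting and Notations

There are $K\ge2$ types with $n$ jobs each. The sizes $P_i^k$ are independent and exponential with mean $\lambda_k$, where $0<\lambda_1\le\dots\le\lambda_K$. Job $i$ of type $k$ completes at time $e_i^k$, and the cost of an algorithm $A$ is $C_A=\sum_{k,i}e_i^k$. Algorithms never idle and discover the size of a job only by running it. We write $\mathcal U$ for the set of unfinished types, and
$$\Lambda=\log(2n^2K^3).$$

OPT denotes the best schedule given all the sizes. Any two jobs delay each other by at least the smaller of their sizes. Counting only pairs of the same type gives
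$$\mathbb E[C_{\rm OPT}]\ge\sum_k\Big(n\lambda_k+\binom n2\frac{\lambda_k}2\Big)\ge\frac{n^2}4\sum_k\lambda_k. \tag{1}$$

## 4. Benchmark: The Excess Cost over FTPP

The benchmark FTPP (Follow-The-Perfect-Prediction) runs the jobs by increasing mean. The excess cost of $A$ is $R_A=\mathbb E[C_A]-\mathbb E[C_{\rm FTPP}]$.

**Lemma 4.1 (Cost of any algorithm).** *Every algorithm $A$, preemptive or not, satisfies*
$$R_A=\sum_{\ell<k}(\lambda_k-\lambda_\ell)\sum_{i,j\in[n]}\mathbb P(e_j^k<e_i^\ell).$$

*Proof sketch (full proof in Appendix A).* The expected delay that one job causes to another is its mean size times the probability that it finishes first. ∎

Let $M_{k\ell}\le n$ be the number of jobs of type $k$ completed while type $\ell$ is unfinished. These two types have at most $nM_{k\ell}$ inverted pairs. So by (1), for any event $\mathcal E$,
$$R_A\le n\sum_{\ell<k}(\lambda_k-\lambda_\ell)\,\mathbb E[M_{k\ell}\mathbf 1_{\mathcal E}]+4K\,\mathbb P(\overline{\mathcal E})\,\mathbb E[C_{\rm OPT}]. \tag{2}$$
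All four bounds follow from (2).

## 5. Non-Preemptive Algorithms

### 5.1. Description of ETC-U and UCB-U

Both explore-then-commit (ETC) algorithms compare types in pairs. The *lead* of one type over another is its number of wins minus its number of losses. After $m$ comparisons, a type *eliminates* the other if its lead exceeds $\sqrt{2Lm}$. This rewrites the test $\hat r-\delta>1/2$ of Merlis et al. Their text takes $L=\Lambda$ and their pseudo-code takes $L=\log(2n^2K^4)$. We allow both values, so $\Lambda\le L\le\frac43\Lambda$.

A set $\mathcal A$ of *active* types is maintained. A *refresh* resets $\mathcal A$ to the types of $\mathcal U$ that no type of $\mathcal U$ eliminates. Between refreshes, a type leaves $\mathcal A$ when it finishes or when a type of $\mathcal U$ eliminates it.

**ETC-U type selection.** The algorithm refreshes at the start and whenever $\mathcal A$ is empty. It runs a job of an active type with the fewest completed jobs, or any job if the refresh leaves no candidate. The $i$-th comparison of two types is available once both have completed $i$ jobs. It is won by the type whose $i$-th job is shorter.

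**UCB-U type selection.** Here $L=\log(2n^2K^2)$, and $q_m$ is the $(1-e^{-L})$-quantile of $\frac12\chi^2_{2m}$. After $m$ completions, type $k$ has index $\sum_{i\le m}P_i^k/q_m$, or $0$ if $m=0$. An unfinished type of smallest index is run.

### 5.2. Cost Analysis

**Proposition 5.1.** *For all $n$ and all means,*
$$R_{\text{ETC-U}}\le\frac1n\mathbb E[C_{\rm OPT}]+n\sqrt{8n\Lambda}\,\sum_{k}\Big[\tfrac12(k-1)(2K-k)+(K-k)^2\Big]\lambda_k$$
*and*
$$R_{\text{UCB-U}}\le\frac2n\mathbb E[C_{\rm OPT}]+n(K-1)\sqrt{3n\log(2n^2K^2)}\,\sum_k\lambda_k.$$

*Proof sketch (full proof in Appendix B).* Outside a rare event, the exploration of a long type lasts only while a certain random walk is below a boundary. The drift of this walk towards the boundary is proportional to the gap between the means. Taking expectations bounds the gap times the number of jobs, which is the quantity in (2). ∎

## 6. Preemptive Algorithms

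### 6.1. ETC-RR and UCB-RR

**ETC-RR type selection.** We use the parallel formulation that Merlis et al. implement and analyze: one job of each active type is run, all at equal speed. When a job completes, its type wins a comparison against every other active type. The set $\mathcal A$ is refreshed at the start and *whenever a type finishes*. Thus $\mathcal A$ always consists of the unfinished types that no unfinished type eliminates. It is never empty before the end: new eliminations are all made by the active type that has just completed a job, so they cannot close a cycle in $\mathcal U$.

*On the refresh rule.* The published pseudo-code refreshes only when $\mathcal A$ is empty. For $K=2$ the two rules coincide. For larger $K$, the published proof (step (2) in its Appendix C.3) uses that the shortest unfinished type is active whenever all tests are correct. This holds under our rule, but not under the pseudo-code. The correction cannot be avoided: Appendix D shows that the stated bound is false for the pseudo-code's rule.

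**UCB-RR type selection.** Service is given in slots of length $\Delta$, and a slot ends early if its job completes. Idling for the rest of such slots would add the discretization error, which Merlis et al. also leave out. Whatever the past, a slot of type $k$ completes a job with probability $\mu_k=1-e^{-\Delta/\lambda_k}$. A type with $m$ completions in $s$ slots has index
$$U(m,s)=\max\{q\in[0,1]:\ s\,d(m/s,q)\le L\},\qquad U(0,0)=1,$$
where $d$ is the Bernoulli Kullback–Leibler divergence. Each slot goes to an unfinished type of largest index. We allow any $L\in[\log n^2,\log(n^2K^2)]$. The two endpoints are the values in the original text and appendix.

### 6.2. Cost Analysis

**Proposition 6.1.** *For all $n$ and all means,*
$$R_{\text{ETC-RR}}\le\frac2n\mathbb E[C_{\rm OPT}]+4n\sqrt{n\Lambda}\,\sum_{k=1}^{K-1}(K-k)^2\lambda_k.$$
*If $\Delta\le\lambda_1/4$ and $n\ge\max(20,10\log K)$, then*
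$$R_{\text{UCB-RR}}\le4n\sqrt{2n\log(n^2K^2)}\,\sum_{k=1}^{K-1}(K-k)\lambda_k.$$

*Proof sketch (full proof in Appendix C).* In ETC-RR, the lead of a type $o$ over a longer type $k$ never exceeds $2\sqrt{nL}+1$. Its expectation is exactly $\lambda_k/\lambda_o-1$ times the expected number of wins of $k$.

In UCB-RR, let $k$ receive $T$ slots while $\ell$ is unfinished. If the index of $\ell$ stays above $\mu_\ell$, the last of these slots forces $\mu_\ell T\le M_{k\ell}+O(\sqrt{nL})$. On the other hand, $\mathbb E[M_{k\ell}]=\mu_k\mathbb E[T]$, and we can solve for $\mathbb E[M_{k\ell}]$. ∎

### 6.3. Discussion

**Comparison with the original bounds.** Proposition 5.1 has the same bounds as Proposition 5.1 of Merlis et al., and Proposition 6.1 implies the bounds of their Proposition 6.1. For ETC-RR, their term $\frac{12K}n\mathbb E[C_{\rm OPT}]$ becomes $\frac2n\mathbb E[C_{\rm OPT}]$. For UCB-RR that term disappears, and their factor $6\sqrt{2n\log(2n^2K^2)+2}$ becomes $4\sqrt{2n\log(n^2K^2)}$.

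**Dependence on the longest type.** Merlis et al. suspected that the term of order $n\lambda_K$ in their preemptive bounds came from the proof and not from the algorithms. Our bound for UCB-RR does not contain $\lambda_K$, which confirms this for that algorithm.

## 7. Conclusion and Future Work

Once the excess cost is written as a count of inversions, the four guarantees follow by averaging the decision rules. We have not determined whether the bound for ETC-RR can also be freed of $\lambda_K$. Our preemptive arguments rely on memorylessness, so other size distributions would need a substitute for Lemma 4.1.

## A. Benchmark: Proof of Lemma 4.1

Write $P_a$, $\lambda_a$ and $e_a$ for the size, mean and completion time of a job $a$. Let $D_{ab}$ be the service given to $a$ before job $b$ completes. Then
$$C_A=\sum_aP_a+\sum_{\{a,b\}}(D_{ab}+D_{ba}).$$

Condition on the random seed of $A$ and on all sizes except $P_a$. Let $x\in[0,\infty]$ be the value that $D_{ab}$ would take if $P_a$ were infinite. The actual run agrees with this hypothetical run until $a$ completes. So, almost surely, $D_{ab}=\min(P_a,x)$, and $e_a<e_b$ exactly when $P_a<x$. Since $\mathbb E[\min(P_a,x)]=\lambda_a\mathbb P(P_a<x)$, we get $\mathbb E[D_{ab}]=\lambda_a\mathbb P(e_a<e_b)$. Hence, for $\lambda_a\le\lambda_b$,
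$$\mathbb E[D_{ab}+D_{ba}]=\lambda_a+(\lambda_b-\lambda_a)\,\mathbb P(e_b<e_a).$$
The last term vanishes for FTPP. Summing over pairs proves the lemma. ∎

## B. Analysis of the Non-Preemptive Algorithms

We use Hoeffding's inequality (1963) in the following form. If $Z$ is a sum of $m$ independent $\pm1$ variables, then $Z-\mathbb E[Z]$ and $\mathbb E[Z]-Z$ each exceed $x\ge0$ with probability at most $e^{-x^2/(2m)}$. In particular,
$$\mathbb E[Z]\ge0\quad\Longrightarrow\quad\mathbb P\big(Z<-\sqrt{2Lm}\big)\le e^{-L}. \tag{3}$$

### B.1. Upper Bound for ETC-U

The sum in the statement equals $\sum_{o<k}(K-o)(\lambda_k+\lambda_o)$. If $n\le8\Lambda$, then $M_{k\ell}\le n\le\sqrt{8n\Lambda}$ and (2) gives the claim. So assume $n>8\Lambda$. As $\Lambda\ge\log(16n^2)$, this forces $n\ge23$ and $\Lambda\ge9$.

For $o<k$, the lead of $o$ over $k$ after $m$ comparisons is $Z_m=\sum_{i\le m}\operatorname{sign}(P_i^k-P_i^o)$. This is a random walk with drift $\theta=\frac{\lambda_k-\lambda_o}{\lambda_k+\lambda_o}$. Let $\sigma_{ok}$ be the largest $m\in\{0,\dots,n\}$ with $Z_m\le\sqrt{2nL}$. Then
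$$\theta\sigma_{ok}\le\sqrt{2nL}+\max_{m\le n}|\theta m-Z_m|.$$
By Doob's $L^2$ inequality, the maximum has expectation at most $2\sqrt n$. Using $L\le\frac43\Lambda$ and $2\sqrt n+2\le\sqrt{n\Lambda}$, we obtain
$$(\lambda_k-\lambda_o)\,\mathbb E[\sigma_{ok}+2]\le(\lambda_k+\lambda_o)\big(\sqrt{2nL}+2\sqrt n+2\big)\le(\lambda_k+\lambda_o)\sqrt{8n\Lambda}. \tag{4}$$

Let $\mathcal E$ be the event that no type $k$ ever eliminates a type $o<k$. By (3), $\mathbb P(\overline{\mathcal E})\le\binom K2ne^{-L}\le\frac1{4nK}$.

On $\mathcal E$, suppose that $k$ starts a job after $m\le n-2$ completions, while some $\ell<k$ is unfinished. Let $o\le\ell$ be the smallest element of $\mathcal U$ at the latest refresh. It stays active until it finishes. It has not run its last job, because $k$ has been active since that refresh with fewer than $n-1$ completions. So $o$ is active, has at least $m$ completions, and does not eliminate $k$. Hence $m\le\sigma_{ok}$, and therefore
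$$(\lambda_k-\lambda_\ell)M_{k\ell}\mathbf 1_{\mathcal E}\le\sum_{o\le\ell}(\lambda_k-\lambda_o)(\sigma_{ok}+2).$$
Insert this and (4) into (2). Each pair $o<k$ occurs for $k-o\le K-o$ values of $\ell$, which gives the claim. ∎

### B.2. Upper Bound for UCB-U

Let $\mathcal E$ be the event that no index ever exceeds the mean of its type. By the definition of $q_m$, we have $\mathbb P(\overline{\mathcal E})\le Kne^{-L}=\frac1{2nK}$. By (2), it suffices to show that for $\ell<k$,
$$(\lambda_k-\lambda_\ell)\,\mathbb E[M_{k\ell}\mathbf 1_{\mathcal E}]\le(\lambda_k+\lambda_\ell)\sqrt{3nL}.$$
This is trivial if $n\le3L$, so assume $n>3L$.

Laurent & Massart (2000, Lemma 1) show that $\mathbb P(\chi^2_D\ge D+2\sqrt{Dx}+2x)\le e^{-x}$. Hence $q_m\le m+b$ for $m\le n$, where $b=\sqrt{2nL}+L\le2\sqrt{nL}$.

Put $S_m=\sum_{i\le m}P_i^k$. Let $\tau$ be the first $m\le n$ with $S_m>\lambda_\ell(m+b)$, or $n$ if there is none. After $\tau$ jobs, type $k$ is finished or has an index above $\lambda_\ell$. So $M_{k\ell}\le\tau$ on $\mathcal E$. If the boundary is crossed, the overshoot is exponential with mean $\lambda_k$, by memorylessness. Wald's identity then gives
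$$\lambda_k\mathbb E[\tau]=\mathbb E[S_\tau]\le\lambda_\ell(\mathbb E[\tau]+b)+\lambda_k.$$
Thus $(\lambda_k-\lambda_\ell)\mathbb E[\tau]\le(2\lambda_\ell+\lambda_k)\sqrt{nL}\le\frac32(\lambda_k+\lambda_\ell)\sqrt{nL}$, and $\frac32\le\sqrt3$. ∎

## C. Analysis of the Preemptive Algorithms

### C.1. Upper Bound for ETC-RR

Fix $o<k$, and let $\beta_{ok}$ and $\beta_{ko}$ be their final numbers of wins against each other. Given the past, the next completion is of type $j\in\mathcal A$ with probability proportional to $1/\lambda_j$. So each comparison of $o$ and $k$ is won by $o$ with probability $\frac{\lambda_k}{\lambda_o+\lambda_k}\ge\frac12$, whatever happened before. Summing over comparisons gives $\lambda_o\mathbb E[\beta_{ok}]=\lambda_k\mathbb E[\beta_{ko}]$.

There are at most $2n$ comparisons, and $o$ does not eliminate $k$ just before the last one. Thus $\beta_{ok}-\beta_{ko}\le2\sqrt{nL}+1\le4\sqrt{n\Lambda}$ on every run. Taking expectations,
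$$(\lambda_k-\lambda_o)\,\mathbb E[\beta_{ko}]=\lambda_o\,\mathbb E[\beta_{ok}-\beta_{ko}]\le4\lambda_o\sqrt{n\Lambda}. \tag{5}$$

Let $\mathcal E$ be the event that no type $k$ ever eliminates a type $o<k$. The outcomes of the comparisons of a pair, continued by independent coins of the same bias, are i.i.d. So (3) gives $\mathbb P(\overline{\mathcal E})\le\binom K2\,2n\,e^{-L}\le\frac1{2nK}$.

On $\mathcal E$, the smallest element of $\mathcal U$ is always active. Every completion counted by $M_{k\ell}$ is then a win of $k$ against some $o\le\ell$, so
$$(\lambda_k-\lambda_\ell)M_{k\ell}\mathbf 1_{\mathcal E}\le\sum_{o\le\ell}(\lambda_k-\lambda_o)\beta_{ko}.$$
Insert this and (5) into (2). For each $o$ there are at most $(K-o)^2$ pairs $(\ell,k)$ with $o\le\ell<k$, which gives the claim. ∎

### C.2. Upper Bound for UCB-RR

Fix $\ell<k$ and put $b=\sqrt{2nL}+2L$.

**The size of an index.** For $p<q$,
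$$d(p,q)=\int_p^q\frac{y-p}{y(1-y)}\,dy\ge\frac{(q-p)^2}{2q}.$$
So $z=sU(m,s)-m$ satisfies $z^2\le2L(m+z)$, which gives $z\le\sqrt{2Lm}+2L$. Hence
$$sU(m,s)\le m+b\qquad\text{for }m\le n. \tag{6}$$

**The shorter type.** Let $V$ be the lowest index that $\ell$ has while unfinished, and let $X=\max(1,\mu_\ell/V)$. Fix $x\ge1$ and put $v=\mu_\ell/x$. For each $m<n$, let $s$ be the least integer $s\ge\max(m,1)$ with $U(m,s)<v$, which exists by (6). The index of $\ell$ can be below $v$ with $m$ completions only if its first $s$ slots contain at most $m$ completions.

Now $p=m/s$ satisfies $p<v$ and $s\,d(p,v)>L$. Since $d(p,\cdot)$ is convex and vanishes at $p$,
$$d(p,\mu_\ell)\ge\frac{\mu_\ell-p}{v-p}\,d(p,v)\ge x\,d(p,v).$$
Chernoff's bound gives $\mathbb P(\mathrm{Bin}(s,\mu_\ell)\le m)\le e^{-s\,d(p,\mu_\ell)}\le e^{-xL}$. A union bound over $m$ yields $\mathbb P(X>x)\le ne^{-xL}$. Integrating over $x\ge1$,
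$$\mathbb E[X-1]\le\frac{ne^{-L}}L\le\frac1{nL}. \tag{7}$$

**The longer type.** Let $k$ receive $T$ slots while $\ell$ is unfinished, and write $M=M_{k\ell}$. Each slot is assigned before its outcome is known, so $\mathbb E[M]=\mu_k\mathbb E[T]$. Just before the last of these slots, $k$ has used $T-1$ slots, has at most $M$ completions, and has an index of at least $V\ge\mu_\ell/X$. By (6),
$$\mu_\ell(T-1)\le X(M+b)\le M+b+(X-1)(n+b).$$
This also holds if $T=0$. Take expectations, using (7) and $\frac{n+b}{nL}=\frac1L+\sqrt{\frac2{nL}}+\frac2n\le3$:
$$\Big(\frac{\mu_\ell}{\mu_k}-1\Big)\mathbb E[M]\le b+4.$$

**Summing up.** We have $\mu_\ell-\mu_k\ge e^{-\Delta/\lambda_\ell}\big(\frac\Delta{\lambda_\ell}-\frac\Delta{\lambda_k}\big)$ and $\mu_k\le\Delta/\lambda_k$. So $\frac{\mu_\ell}{\mu_k}-1\ge e^{-1/4}\,\frac{\lambda_k-\lambda_\ell}{\lambda_\ell}$, and
$$(\lambda_k-\lambda_\ell)\,\mathbb E[M]\le e^{1/4}(b+4)\lambda_\ell.$$
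The assumption on $n$ gives $L\le2\log n+2\log K\le0.3n+0.2n$. So $2L$ and $4$ are both at most $\sqrt{2nL}$, and $e^{1/4}(b+4)\le3e^{1/4}\sqrt{2nL}\le4\sqrt{2nL}$. Applying (2) with $\mathcal E$ the sure event completes the proof. ∎

## D. Necessity of the Refresh Rule in ETC-RR

Nothing above depends on this appendix. Let Lazy be ETC-RR with refreshes only when $\mathcal A$ is empty, as in the published pseudo-code.

**Proposition D.1.** *For $K=5$ and all large $n$, there are means for which*
$$R_{\rm Lazy}>\frac{12K}n\mathbb E[C_{\rm OPT}]+4n\sqrt{n\Lambda}\sum_{k<K}(K-k)^2\lambda_k.$$

*Proof.* Here $L=2\log n+O(1)$. Put $\varepsilon=n^{-2/5}$, $\theta=\sqrt{L/n}$ and $t=4L/\varepsilon^2$. Give types 1–4 the rates $1/\lambda_i=1+\varepsilon,\ 1+\theta,\ 1-\theta,\ \frac12$, and take $\lambda_5=\infty$ for now. The letter $c$ denotes positive constants, and random $o(1)$ terms tend to zero in probability.

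**Until the first refresh.** All active types have received the same service $s$. Their completion counts $N_i(s)$ are independent Poisson processes. With probability $1-o(1)$:

- no type eliminates a faster one;
- types 1–3 remain active while $s\le t/200$;
- type 2 does not eliminate type 3 while $s\le2t$.

Indeed, with probability $1-o(1)$ these two ranges contain at most $3t/200$ and $6t$ comparisons per pair. In each case the mean lead after $m$ comparisons is then at most $0.1\sqrt{2Lm}$. Hoeffding's inequality bounds the probability of such an elimination by $O(ne^{-0.81L})=o(1)$.

By the law of large numbers, type 5 is eliminated at $s=(2+o(1))L$ and type 4 at $s=(12+o(1))L$. Each is eliminated by the type with the most completions at that moment. For $i\le3$, the processes $(N_i(Lu)-Lu)/\sqrt L$ converge to independent Brownian motions. With positive probability, the second is the largest at $u=2$ and the third is the largest at $u=12$. So with probability at least $c$:

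> (a) Type 2 eliminates type 5 while type 3 has at most $2L-1$ completions, and type 3 eliminates type 4, which has $O(L)$ completions.

Next, the processes $W_i(u)=(N_i(tu)-tu/\lambda_i)/\sqrt t$ also converge to independent Brownian motions. They are asymptotically independent of (a), because $L=o(t)$. For $j\in\{2,3\}$, uniformly in $u\in[\frac1{200},2]$,
$$\frac{\big(N_1-N_j-\sqrt{2L(N_1+N_j)}\big)(tu)}{\sqrt t}=2\sqrt L\,(u-\sqrt u)+W_1(u)-W_j(u)+o(1).$$
So type 1 eliminates type $j$ at $u=1+(W_j(1)-W_1(1)+o(1))/\sqrt L$. Intersecting (a) with $\{W_3(1)>W_2(1)+1\}$, we find that (a) and the following hold together with probability at least $c$:

> (b) Type 1 eliminates type 2 and then type 3. In between, type 3 completes $H\in[n^{4/5},2t]$ jobs. Types 2 and 3 have had $m_0\in[t,3t]$ comparisons, and the lead $z_0$ of type 2 satisfies $|z_0|\le\sqrt{2Lm_0}/25$.

Type 1 then finishes alone, and the refresh gives $\mathcal A=\{2,3\}$. We condition on such a history.

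**Until the second refresh.** The lead $Z_j$ of type 2 over type 3 after $j\ge m_0$ comparisons follows a $\pm1$ walk with drift $\theta$. Put $y=n-1-H$. Let $h$ be the largest integer with $h\le\sqrt{2L(2y+h)}$, and let $m=2y+h$. Consider the event
$$F=\big\{|Z_j|\le\sqrt{2Lj}\ \text{ for }m_0\le j\le m,\quad Z_m=h,\quad Z_{m+1}=h+1\big\}.$$
On $F$, type 2 eliminates type 3 when they have completed $y+h+1<n$ and $n-1$ jobs, respectively. We show that $\mathbb P(F)\ge c\sqrt L/n$.

Both $h$ and $\mathbb E[Z_m]$ equal $2\sqrt{nL}+o(\sqrt n)$, and $h$ has the parity of $m$. The binomial local limit theorem gives $\mathbb P(Z_m=h)\ge c/\sqrt n$. Given $Z_m=h$, the steps are in uniformly random order.

We use the cycle lemma (see Takács, 1967): if real numbers, each at most 1, have sum $\sigma>0$, then at least $\sigma$ of their cyclic shifts have all partial sums positive. To see this, extend the sequence periodically. The future minimum of the partial sums gains $\sigma$ per period, gains at most 1 per step, and gains only at such shifts.

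Apply the lemma to the reversed steps, each decreased by $0.95h/m$. Their sum is at least $h/20-|z_0|\ge h/40$. So with conditional probability at least $h/(40m)\ge c\sqrt{L/n}$,
$$Z_j\le h\,(0.05+0.95j/m)\qquad\text{for all }m_0\le j\le m.$$
For $j\ge m/361$, the right side is at most $h\sqrt{j/m}\le\sqrt{2Lj}$.

It remains to exclude upper crossings at $j<m/361$ and all lower crossings. Given $Z_m=h$, the mean of $Z_j$ lies in $[-|z_0|,\,|z_0|+hj/m]$. As $\frac1{25}+\frac1{19}<0.1$, each such crossing requires a deviation of at least $0.9\sqrt{2Lj}$. Hoeffding's inequality also holds for sampling without replacement (Hoeffding, 1963, Section 6). So these crossings have total conditional probability at most $2me^{-0.81L}=o(n^{-1/2})$. The final step is $+1$ with probability at least $\frac12$, and we conclude that $\mathbb P(F)\ge c\sqrt L/n$.

**After the second refresh.** On $F$, type 2 finishes alone. The refresh gives $\mathcal A=\{3,5\}$, since type 3 still eliminates type 4. Type 3 completes its last job, and by (a) it does not eliminate type 5. Now $\mathcal A=\{5\}$ is not empty, so all of type 5 is run while at least $n/2$ jobs of type 4 wait.

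Finally, fix a large $n$ and let $\lambda_5$ be finite and tend to infinity. The probability that type 5 completes a job before this point tends to zero. By Lemma 4.1,
$$\liminf_{\lambda_5\to\infty}\frac{R_{\rm Lazy}}{\lambda_5}\ge\frac{n^2}2\cdot\frac{c\sqrt L}n.$$
On the other hand, $\mathbb E[C_{\rm OPT}]\le\mathbb E[C_{\rm FTPP}]=\frac{n(n+1)}2\lambda_5+O(1)$. So the right side of the proposition, divided by $\lambda_5$, has upper limit at most $30(n+1)$. This is smaller than $cn\sqrt L/2$ when $n$ is large. ∎
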